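# Enhanced VIP Algorithms with Next-Hop Caching Bias: Light-Load Instability, Undecidability, and Utility Loss in the Virtual Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The enhanced Virtual Interest Packet (VIP) algorithms for Named Data Networking add a bias to their forwarding and caching weights. A standard choice is the minimum next-hop VIP count divided by a parameter $z$. Stability is guaranteed when the arrival rates leave a margin that depends on $z$ and on the capacities. In this paper, we ask whether one can determine exactly which networks are stabilized, and show that one cannot. The caching bias lets an empty queue read the count of a neighbor without disturbing it. Using this effect, we prove that for every fixed integer $z\ge1$, stability is undecidable, even with two data objects, Poisson arrivals and arbitrarily light load. For every real $z\ge1$, a network with one cache and $4\lceil\log_2z\rceil+9$ nodes is already unstable at arbitrarily light load. For unbounded concave utilities with vanishing marginal utility, enhanced congestion control can obtain an arbitrarily small fraction of the optimal utility for all large values of its control parameter. These are worst-case results for the virtual plane. They use per-object link restrictions and widely differing service rates.

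## I. Introduction

Named Data Networking (NDN) retrieves content by name, so that any node holding a copy of an object may answer a request for it [1]. Forwarding and caching decisions therefore interact. The VIP framework [2] coordinates them through per-object demand counters in a virtual plane. It forwards by backpressure [3] and caches the objects with the largest counts. The resulting algorithm stabilizes all arrival rates in the interior of the stability region $\Lambda$, which is described by a linear program.

To reduce delay, Cui, Lai, Yeh and Liu [4] add to each count a bias computed from the counts at other nodes. Biased forwarding had been introduced in [5], and the new feature of [4] is that the bias also selects what is cached. The stability theorem of [4] requires an additive margin, which grows with the network size and the largest service rate. It leaves open what happens when the load is a small fraction of capacity but this margin is not available.

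In this paper, we ask whether that sufficient condition can be replaced by an exact criterion. The answer is negative, and there are two difficulties in showing this. First, backpressure evens out the counts, so it is not evident that a lightly loaded network can sustain any complicated behavior. Second, random arrivals drive the network into arbitrary states and perturb it forever.

We obtain the following results for the minimum next-hop bias, in the virtual-plane model of [4], where each object has its own set of allowed links.

- For integer $z\ge1$, two-object networks can emulate any system of counts that move toward homogeneous piecewise linear targets, in the sense of Theorem 1.
- For every $z\ge1$, no fixed fraction of $\Lambda$ is guaranteed, even on networks with $4\lceil\log_2z\rceil+9$ nodes (Theorem 2).
- For every integer $z\ge1$, stability is undecidable at arbitrarily light load (Theorem 3). This includes the value $z=1$ simulated in [4].
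- For every $z\ge1$ and every utility whose derivative decreases to zero, congestion control with a large control parameter can limit an arbitrarily fast cache to a bounded rate (Theorem 4).

Several earlier works are related. Meyn [6] identifies the vanishing of weights at empty buffers as the property behind the stability of generalized MaxWeight policies. The caching weights of [4] lack this property. Instability is known for FIFO networks at light load [7] and for multi-hop MaxWeight without backpressure [8]. Undecidability of stability is proved in [9] for generalized priority policies. It is proved in [10] for static priority networks with deterministic arrivals and services, some finite buffers and some zero service times. The obstacles posed by arbitrary initial states and by noise are discussed in [11]. Baeumer and Kresin [12] recently proved undecidability of stationarity for a different stochastic model, signed ReLU Hawkes processes. Compared with [9], [10], we treat a fixed distributed backpressure algorithm with random arrivals, infinite buffers and arbitrarily light load. Our auxiliary machine, like that of [12], combines Hooper's recursion [13] with Bennett's history technique [14]. Its encoding by a piecewise affine map follows [15], [16]. We claim no novelty for these two steps, and include their proofs for completeness.

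## II. Network Model

We use the model of [2], [4]. The network is a connected directed graph $(\mathcal N,\mathcal L)$ with $N$ nodes, in which every link has a reverse link. All objects have size $D$. Object $k$ has a source $src(k)$ and a set $\mathcal L^k\subseteq\mathcal L$ of allowed links. Data travels against the direction of requests, so link $(a,b)$ can carry $c_{ab}\triangleq C_{ba}/D>0$ requests per slot, where $C_{ba}$ is the bit rate of the reverse link. Node $n$ can cache $L_n/D$ objects, and serves a cached object at the read rate $r_n$.

All networks in this paper have two objects, caches of size zero or one, and integer capacities and read rates. Each $\mathcal L^k$ is acyclic and contains a path from every node to $src(k)$. Let $c_0$ denote the sum of all $c_{ab}$ and all $r_n$.

## III. VIP Framework

Each pair $(n,k)$ is a queue with count $V_n^k(t)$. Counts are initially zero, and $V_{src(k)}^k\equiv0$. The other counts evolve by

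$$V_n^k(t+1)=\Big(\big(V_n^k(t)-\textstyle\sum_b\mu_{nb}^k(t)\big)^++A_n^k(t)+\sum_a\nu_{an}^k(t)-r_ns_n^k(t)\Big)^+.\tag{1}$$

Here $A_n^k$ is the number of exogenous arrivals, $s_n^k\in\{0,1\}$ is the caching state, and $\mu_{ab}^k$ is the allocated link rate. The delivered amount $\nu_{ab}^k$ is an integer in $[0,\mu_{ab}^k]$. It equals $\mu_{ab}^k$ whenever $V_a^k$ covers all allocations out of $(a,k)$.

For $z\ge1$, the minimum next-hop bias is

$$f_n^k(\mathbf V)=\frac1z\min_{n':(n,n')\in\mathcal L^k}V_{n'}^k,\qquad f_{src(k)}^k=0.\tag{2}$$

**Algorithm 1 (Enhanced Forwarding and Caching [4]).** In each slot, let $U_n^k=V_n^k+f_n^k(\mathbf V)$.

*Forwarding:* Link $(a,b)$ allocates $c_{ab}$ to an allowed object maximizing $U_a^k-U_b^k$ if the maximum is positive, and idles otherwise.

*Caching:* Node $n$ caches the $L_n/D$ objects with the largest weights $U_n^k$.

Ties and partial deliveries may be resolved by any fixed computable function of $\mathbf V(t)$.

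Arrivals are independent across queues and i.i.d. over time, with means $\boldsymbol\lambda=(\lambda_n^k)$. We call them *admissible* if they are integer valued with finite variance, and each queue with positive rate gives positive probability to each of $0,1,\dots,c_0+1$. Poisson arrivals are admissible. In the networks of Section IV, so are binomial arrivals with $c_0+1$ trials, which are bounded as assumed in [4].

Let $|\cdot|$ denote the $\ell_1$ norm. The network is *stable* if

$$\overline V\triangleq\limsup_{t\to\infty}\frac1t\sum_{\tau=1}^t\mathbb E|\mathbf V(\tau)|<\infty.$$

It is *divergent* if $|\mathbf V(t)|\to\infty$ almost surely and $\liminf_t\mathbb E|\mathbf V(t)|/t>0$. The region $\Lambda$ is the closure of the set of rates that some policy stabilizes.

## IV. Stability of Enhanced VIP Control

Fix an integer $M\ge2$ and put $S\triangleq2M-1$. The networks in this section satisfy $M\boldsymbol\lambda\in\Lambda$, so their load is at most $1/M$.

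### A. Sensors and Gates

Suppose a caching node never receives VIPs for object 1, and its only next hop for that object has count $x$. Object 1 then has caching weight $x/z$. If object 2 has zero bias at this node, it is locked out of the cache whenever its count is below $x/z$. Its count therefore follows $x/z$, although the two queues exchange no VIPs. We call such a node a *sensor*.

Next, suppose objects $k$ and $k'$ share a link $(a,b)$ and have zero bias at both ends. Object $k$ wins the link when $V_a^k>\pi(V_b^k,V_a^{k'},V_b^{k'})$, where

$$\pi(P_1,P_2,P_3)\triangleq P_1+(P_2-P_3)^+.$$

A shared link can thus add and subtract counts. We now combine the two effects.

**Definition 1 (Circuit).** A circuit in the variables $\mathbf x=(x_1,\dots,x_m)$ is a finite list of *signals*, each labeled by an object.

- The first $m$ signals are $x_i/z$, with label 2.
- Every later signal is a *gate* $\pi(P_1,P_2,P_3)$, whose arguments are earlier signals or 0. Unless they are 0, $P_1$ has the label of the gate and $P_2,P_3$ have the other label.
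- There are $m$ distinguished *output* gates $\phi_1,\dots,\phi_m$, with label 1. They are not arguments of any gate, and none of the first $m$ signals is among their arguments.

We associate a network with each circuit as follows.

*Nodes.* There are two cacheless sources. Signal $x_i/z$ has a sensor node with a cache of size one, whose object-2 queue is its *signal queue*. A gate with label $k$ has two cacheless nodes $a,b$. Its signal queue is $(a,k)$. Its *input queues*, for $P_1,P_2,P_3$ respectively, are $(b,k),(a,k'),(b,k')$, where $k'\ne k$. Signal and input queues are called *active*. The signal queue of output gate $i$ is *register* $i$, and $x_i(t)$ denotes its count.

*Arrival rates.* Say that the signal queue of a gate *reads* its input queues, and that an input queue reads the signal queue of its argument, if any. Let $H\triangleq1+S\cdot3^{\text{number of gates}}$. Registers have arrival rate 2, and inactive queues have rate 0. The other rates are defined backward from the outputs by

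$$\lambda_q=H+1+2M\sum_{p\text{ reads }q}\lambda_p.\tag{3}$$

A sensor with signal queue $q$ has read rate $M\lambda_q$.

*Links.* In the table, $o$ is the signal queue of the gate concerned.

| Link | From, to | Allowed objects | Capacity |
|---|---|---|---|
| gate | $a$ to $b$ | both | $M\lambda_o$ |
| feed | node of a signal queue to node of an input queue $p$ reading it | that of $p$ | $M\lambda_p$ |
| drain | node of a signal queue $q$ to its source | that of $q$ | $1$ |
| drain | node of an input queue $q$ to its source | that of $q$ | $M\lambda_q+M\lambda_o$ |
| sensing | sensor $i$ to node of register $i$ | object 1 | $1$ |

Each source also has a unit link to the other source, allowed for the object stored there. Missing reverse links are added with unit capacity and no allowed object.

For an active queue $q$ that is not a register, let $\Phi_q(\mathbf x)$ be the signal or argument that it represents.

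### B. Emulation of Piecewise Linear Dynamics

A *piecewise linear expression* is a function built from $x_1,\dots,x_m$ by rational linear combinations, maxima and minima. Throughout, $\eta\ge1$ and time intervals consist of integers. Arrivals are *$\eta$-regular* on an interval if $|\sum_{\tau=s}^{t-1}(A_q(\tau)-\lambda_q)|\le\eta$ for all queues $q$ and all $s\le t$ in it.

**Definition 2 (Run).** A sequence $\mathbf x(t)\in\mathbb Z_+^m$ on an interval is an *$\eta$-run* for targets $\psi_1,\dots,\psi_m$ if the following hold for all $i$ and $s\le t$.

- (R1) $-S(t-s)-\eta\le x_i(t)-x_i(s)\le t-s+\eta$.
- (R2) If $x_i<\psi_i(\mathbf x)-\eta$ throughout $[s,t)$, then $x_i(t)-x_i(s)\ge t-s-\eta$.
- (R3) If $x_i>\psi_i(\mathbf x)+\eta$ throughout $[s,t)$, then $x_i(t)-x_i(s)\le-S(t-s)+\eta$.

Thus, up to an error $\eta$, a register rises at speed 1 below its target and falls at speed $S$ above it.

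**Theorem 1 (Emulation).** *Let $z\ge1$.*

*(a) The network of any circuit satisfies $M\boldsymbol\lambda\in\Lambda$.*

*(b) This network has a constant $C$ with the following property. Suppose the arrivals are $\eta$-regular on $[t_0,t_1]$, and let $E_0\triangleq\max_q|V_q(t_0)-\Phi_q(\mathbf x(t_0))|$. Then, under Algorithm 1, on $[t_0+C(E_0-\eta)^+,t_1]$ the registers form a $C\eta$-run for $\phi_1,\dots,\phi_m$, and $|V_q-\Phi_q(\mathbf x)|\le C\eta$ for all other active queues.*

*(c) Let $z$ be an integer, and let $\psi_1,\dots,\psi_m$ be piecewise linear expressions that are nonnegative on $\mathbb R_+^m$. One can compute a circuit such that every $\eta$-run for its outputs is an $\eta$-run for $\psi_1,\dots,\psi_m$.*

The proof is in Appendix A.

### C. Instability and Undecidability

A sensor attenuates a count by the factor $z$, but a short chain of gates can more than make up for this.

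**Theorem 2 (Instability at Light Load).** *For every real $z\ge1$ and integer $M\ge2$, there is a network with $4\lceil\log_2z\rceil+9$ nodes, two objects, one cache and $M\boldsymbol\lambda\in\Lambda$ that is divergent under Algorithm 1 for all admissible arrivals.*

The proof is in Appendix B. Theorem 2 shows that a weak bias is not a safe one. For $N\ge9$, suppose some $z\ge1$ guarantees a fixed fraction of $\Lambda$ on all networks with at most $N$ nodes, whatever their capacities. Then $z>2^{\lfloor(N-9)/4\rfloor}$.

We now state the main result. Recall that it is undecidable whether a two-counter machine halts when started with zero counters [17].

**Theorem 3 (Undecidability).** *Fix integers $z\ge1$ and $M\ge2$. From a two-counter machine $\mathcal C$, one can compute a two-object network and rates with $M\boldsymbol\lambda\in\Lambda$ such that, under Algorithm 1 and for all admissible arrivals, the network is stable if $\mathcal C$ halts and divergent otherwise. In particular, stability under Algorithm 1 is undecidable, both for Poisson and for binomial arrivals.*

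**Corollary 1 (No Computable Backlog Bound).** *For fixed integers $z\ge1$ and $M\ge2$, no total computable function of the instance bounds $\overline V$ on all stable two-object instances with binomial arrivals and $M\boldsymbol\lambda\in\Lambda$.*

Both are proved in Appendix C. Thus every decidable sufficient condition for the stability of Algorithm 1 misses some stable networks with load at most $1/M$.

**Remark 1 (Connection to [2], [4], [5]).** Theorem 1 of [4] assumes a margin $(2C_{\max}|\mathcal L^k|+Nr_{\max})/z$ at every queue, where $C_{\max}$ and $r_{\max}$ are the largest link capacity and read rate. Light load does not imply this margin, so there is no conflict. In our networks, the bias changes no forwarding decision. If it is removed from the caching rule alone, Algorithm 1 behaves on them like the algorithm of [2], which is stable for bounded arrivals. The effects above are therefore due to biased caching.

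**Remark 2 (A Safeguard).** Suppose forwarding is unbiased and the caching weight is $V_n^k+\min\{f_n^k,V_n^k/z\}$. The cached objects then carry at least $z/(z+1)$ of the largest possible total count. For bounded arrivals, the standard drift argument for approximate max-weight control [18] gives stability on every network whenever $(1+1/z)\boldsymbol\lambda\in\mathrm{int}(\Lambda)$.

## V. Enhanced VIP Congestion Control

### A. Congestion Control Algorithm

With congestion control, requests wait in a transport-layer buffer with content $Q_n^k$, and the admitted amount $\alpha_n^k$ replaces $A_n^k$ in (1). Each queue has a virtual count $Y_n^k$, initially zero. We take a common utility function $g$.

**Algorithm 2 (Enhanced Congestion Control [4]).** Fix $W>0$. Forwarding and caching follow Algorithm 1. Each queue admits $\alpha=\min\{Q,\alpha_{\max}\}$ if $Y>V$, and $\alpha=0$ otherwise. It chooses $\gamma\in[0,\alpha_{\max}]$ maximizing $Wg(\gamma)-Y\gamma$, and replaces $Y$ by $(Y-\alpha)^++\gamma$.

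### B. Utility Loss

Consider a triangle with unit link capacities, formed by nodes $a,n$ and the common source $src$ of both objects. Object 1 may use $(n,a)$ and $(a,src)$. Object 2 may use $(n,src)$ and $(a,src)$. Only $n$ has a cache, with integer read rate $r\ge1$. In every slot, two requests for object 1 arrive at $a$, and $r$ requests for object 2 arrive at $n$. The corresponding values of $\alpha_{\max}$ are 2 and $r$, and the transport buffers are at least this large. Caching object 2 permanently supports the rates $(1,r)$.

**Theorem 4 (Utility Loss).** *Let $z\ge1$. Let $g$ be concave and continuously differentiable, with $g(0)=0$, $g'>0$ and $g'(\infty)=0$. Choose $\beta$ with $g'(\beta)<g'(2)/z$. For every $r$ and all sufficiently large $W$, the long-run admitted rate of object 2 under Algorithm 2 is at most $\beta+1$. Hence the sum utility is at most $g(2)+g(\beta+1)$, while the optimum is at least $g(1)+g(r)$.*

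The proof is in Appendix D. Since $\beta$ does not depend on $r$, the utility ratio can be made arbitrarily small whenever $g$ is unbounded. For example, with $g(x)=\log(1+x)$ and $z=1$, node $n$ admits on average at most four requests per slot, however fast its cache is. Theorem 2 of [4] compares the utility with the optimum over a region reduced by the margin. Theorem 4 shows that this reduction cannot be dropped.

## VI. Conclusion

We have shown that the minimum next-hop caching bias allows a two-object VIP network to amplify counts and to compute with them. As a result, the enhanced algorithms have no worst-case guarantee of a fixed fraction of throughput or utility for any $z\ge1$. For integer $z$, their stability is undecidable. These results do not concern the actual plane or the topologies simulated in [4]. It remains open whether they persist when all objects may use all links and the link capacities are equal.

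## Appendix A: Proof of Theorem 1

In the appendices, constants in $O(\cdot)$ may depend on the network and the arrival laws, but not on $\eta$, the time or the state.

*Part (a).* Always cache object 2, give each gate link to its signal queue, use all drain links, and idle all other links. Under rates $M'\boldsymbol\lambda$ with $M'<M$, the service rate of each active queue exceeds its arrival rate plus its allocated inflow. Hence $M'\boldsymbol\lambda\in\Lambda$, and $\Lambda$ is closed.

*Part (b).* Every active queue has its source as a next hop, so its bias is zero. Inactive queues stay empty. Object 1 has weight $x_i/z$ at sensor $i$. The sensing link has backpressure $x_i/z-x_i\le0$, so it is always idle. Consequently, signal queues receive only exogenous arrivals.

Define the threshold $\Theta_q$ of an active queue as follows.

- For the signal queue of sensor $i$, it is $x_i/z$.
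- For the signal queue of a gate, it is $\pi$ applied to the three input counts.
- For an input queue, it is the count of the queue it reads, or 0 if there is none.

We claim that, if $q$ is not a register,

$$\begin{aligned}V_q>\Theta_q+c_0&\ \Rightarrow\ V_q(t+1)-V_q(t)\le A_q(t)-\lambda_q-H,\\ V_q<\Theta_q-c_0&\ \Rightarrow\ V_q(t+1)-V_q(t)\ge A_q(t)-\lambda_q+H.\end{aligned}\tag{4}$$

In the first case, a signal queue holds its cache or gate link. An input queue has no feed, an active drain, and inflow at most $M\lambda_o$. In both situations the net loss, arrivals apart, is at least $M\lambda_q\ge\lambda_q+H$.

In the second case, a signal queue loses VIPs only through its drain and feed links. An input queue receives $M\lambda_q$ and loses at most $M\lambda_q+2M\lambda_o$. By (3), the net loss is at most $\lambda_q-H$. This proves (4).

A register satisfies

$$x_i(t)-1-2M+A(t)\le x_i(t+1)\le(x_i(t)-1)^++A(t).$$

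Summing gives (R1) with error $\eta+1$. For the upper bound, we sum from the last time at which $x_i=0$, if there is one. Every signal is Lipschitz in the maximum norm with constant $(H-1)/S$, so

$$|\Phi_q(\mathbf x(t))-\Phi_q(\mathbf x(s))|\le(H-1)(t-s)+O(\eta).\tag{5}$$

Let $\varepsilon_q\triangleq V_q-\Phi_q(\mathbf x)$. We show that $\varepsilon_q=O(\eta)$ from time $t_0+O(E_0+\eta)$ on, treating each queue after those it reads. By induction, $|\Theta_q-\Phi_q(\mathbf x)|\le C'\eta$ from some time $t'=t_0+O(E_0+\eta)$ on. If $s\ge t'$ and $\varepsilon_q>C'\eta+c_0$ throughout $[s,t)$, then (4) and (5) give

$$\varepsilon_q(t)\le\varepsilon_q(s)-(t-s)+O(\eta).$$

Take the longest such interval ending at $t$, and note that one slot changes $\varepsilon_q$ by $O(\eta)$. Together with the symmetric argument, this yields

$$|\varepsilon_q(t)|\le\big(|\varepsilon_q(t')|-(t-t')\big)^++O(\eta).$$

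Since $\varepsilon_q(t')=O(E_0+\eta)$, the induction is complete.

From then on, the threshold of register $i$ is $\phi_i(\mathbf x)+O(\eta)$. Below its threshold, the register changes by at least $A(t)-1$. More than $c_0$ above it, the register changes by $A(t)-1-2M$. This gives (R2) and (R3) with error $O(\eta)$.

Finally, if $E_0\ge3\eta$, then $E_0+\eta\le2(E_0-\eta)$, which gives the stated starting time. If $E_0<3\eta$, the omitted initial interval has length $O(\eta)$, and every count moves by $O(\eta)$ during it. The conclusions then hold from $t_0$ with a larger constant.

*Part (c).* Signals are nonnegative, and $\pi(0,P,0)$ copies $P$ with the opposite label. We have

$$P+Q=\pi(P,Q,0),\qquad\max\{P,Q\}=\pi(P,Q,P).$$

Also, $x_i$ is the sum of $z$ copies of $x_i/z$. Differences of signals are closed under addition and negation. They are closed under maxima because

$$\max\{P-Q,P'-Q'\}=\max\{P+Q',P'+Q\}-(Q+Q').$$

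Thus every expression with integer coefficients is a difference $P-Q$ of signals, and its positive part is $\pi(0,P,Q)$.

Choose an integer $J\ge1$ that clears the denominators of all $\psi_i$, and take $\phi_i=(x_i+J(\psi_i-x_i))^+$. Then $x_i-\phi_i=\min\{x_i,J(x_i-\psi_i)\}$. Since $\psi_i\ge0$, the hypotheses of (R2) and (R3) for $\psi_i$ imply those for $\phi_i$. ∎

## Appendix B: Proof of Theorem 2

We first pass from runs to the stochastic network. A *state* is an integer count vector supported on the active queues.

**Lemma 1.** *Consider the network of a circuit with admissible arrivals. Let $\psi$ be its outputs, or targets as in Theorem 1(c).*

*(a) Suppose that, for some $C$, every $\eta$-run starting at a time $t_0$ has $|\mathbf x(t)|\le C\eta$ for $t\ge t_0+C(|\mathbf x(t_0)|+\eta)$. Then the network is stable.*

*(b) Let $\mathbf x^*$ be a positive rational vector with $x_1^*=1$. Suppose the following holds for every $C$ and all large $t_0$ with $t_0\mathbf x^*$ integral. If $\mathbf x(t_0)=t_0\mathbf x^*$ and $\mathbf x$ is a $CT^{2/3}$-run on $[t_0,T]$ for every $T$, then $\psi_1(\mathbf x(t))\ge2x_1(t)$ for all $t\ge t_0$. Then the network is divergent from every state.*

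*Proof.* (a) Start from state $\mathbf v$ at time 0. Let $\tau=\lceil C'(1+|\mathbf v|)\rceil$ for a large constant $C'$, and let $\eta\ge1$ be the least number for which the arrivals are $\eta$-regular on $[0,\tau]$. Doob's inequality gives $\mathbb E\eta^2=O(\tau)$.

If $\eta\le1+|\mathbf v|$, then Theorem 1(b), with $E_0=O(|\mathbf v|)$, and the hypothesis give $|\mathbf V(\tau)|=O(\eta)$. If $\eta>1+|\mathbf v|$, then $|\mathbf V(\tau)|\le|\mathbf v|+O(\tau+\eta)=O(\eta)$ as well. Therefore

$$\mathbb E|\mathbf V(\tau)|^2=O(1+|\mathbf v|).$$

Divide time into successive blocks of this kind, with initial states $\mathbf v_0,\mathbf v_1,\dots$. Then $\mathbb E|\mathbf v_{j+1}|^2=O\big(1+(\mathbb E|\mathbf v_j|^2)^{1/2}\big)$, so these second moments are bounded. The expected sum of $|\mathbf V|$ over block $j$ is $O(1+\mathbb E|\mathbf v_j|^2)$. The first $t$ blocks cover the first $t$ slots, so $\overline V<\infty$.

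(b) Fix a state $\mathbf v$ and a large $t_0$. Let $\mathbf v^*$ have registers $t_0\mathbf x^*$ and other active counts $\lceil\Phi_q(t_0\mathbf x^*)\rceil+|\mathbf v|+c_0$.

We first show that $\mathbf v^*$ is reached with positive probability. The drain capacity of an active queue is at least its largest possible endogenous inflow. So with no arrivals, its next count is at most $\max\{V_q,c_0\}$. With $c_0+1$ arrivals, it is at least $V_q+1$. Each additional arrival raises it by 0 or 1. Hence, whenever $V_q\le v_q^*$, some arrival value of positive probability puts the next count in $[\min\{V_q+1,v_q^*\},v_q^*]$. Repeating this at all queues reaches $\mathbf v^*$.

Relabel the time of reaching $\mathbf v^*$ as $t_0$. By Kolmogorov's inequality, the arrivals fail to be $(2^jt_0)^{2/3}$-regular on $[t_0,2^{j+1}t_0]$ with probability $O((2^jt_0)^{-1/3})$. Summing over $j\ge0$, with probability at least $1/2$ they are $T^{2/3}$-regular on $[t_0,T]$ for every $T$. Since $E_0\le t_0^{2/3}$, Theorem 1(b) and the hypothesis then give $\psi_1\ge2x_1$ at all times.

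On this event, $x_1(t)\ge t/2$ for all $t\ge t_0$, by induction. Indeed, put $s=\max\{t_0,\lceil t/10\rceil\}$. On $[s,t)$ we have $\psi_1-x_1\ge t/20>Ct^{2/3}$. So (R2) gives $x_1(t)\ge x_1(s)+t-s-Ct^{2/3}\ge t/2$.

Thus the event $\mathcal E=\{\liminf|\mathbf V(t)|/t>0\}$ has positive probability from every state. Fatou's lemma gives linear growth of the mean. By Lévy's zero-one law, $\mathbb P_{\mathbf V(t)}(\mathcal E)\to0$ almost surely outside $\mathcal E$. So there too, $\mathbf V(t)$ eventually leaves every finite set. ∎

To prove Theorem 2, take one register and the signals

$$P_1=x_1/z,\qquad P_2=\pi(0,P_1,0),\qquad P_{j+1}=\pi(P_{j-1},P_j,0),$$

with alternating labels. Let the output be $P_J$, where $J=2\lceil\log_2z\rceil+4$. Since $P_{j+2}\ge2P_j$, we have $\phi_1\ge2^{J/2-1}x_1/z\ge2x_1$, so Lemma 1(b) applies. The network has $2(J-1)+3=4\lceil\log_2z\rceil+9$ nodes. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

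We convert $\mathcal C$ into a stack machine, then into a piecewise affine map, and finally into targets. The registers will iterate the map on a geometrically growing scale, which makes the effect of noise summable.

### 1) A stack machine

A *stack machine* has finitely many stacks over a finite alphabet. In one step it reads all top symbols, and either halts or replaces each of them by a word of length at most two. Its finite control is stored on top of one stack.

**Lemma 2.** *From $\mathcal C$ one can compute a stack machine with the following properties. If $\mathcal C$ halts, there is $k_0$ such that no configuration of infinite stacks makes $k_0$ non-halting steps. Otherwise, from a specified configuration with one symbol per stack, the machine runs forever and never empties a stack.*

*Proof.* We use stacks $X_0,X_1$, two counter stacks, a log and a return stack. The *height* of $X_i$ is the number of consecutive 1's on its top, possibly infinite. With $\bar i=1-i$, the procedure TEST($i$) is:

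1. Push # on $X_{\bar i}$. Open a new copy of $\mathcal C$, by pushing # on both counter stacks and the initial state on the log.
2. While the top of $X_i$ is 1: pop it, call TEST($\bar i$), push 1 on $X_{\bar i}$, and execute and log one instruction of the copy. If the copy halts, halt.
3. While the top of $X_{\bar i}$ is 1: pop it, call TEST($\bar i$), push 1 on $X_i$, and undo the last logged instruction.
4. Pop $X_{\bar i}$, both counter stacks and the log. Return.

The main program repeats "push 1 on $X_0$ and call TEST(0)". The return stack records only the calling line. The index $i$ is kept in the finite control, and is flipped on a return to line 2 or 3. The machine halts on any top symbols for which the current instruction makes no sense.

Let $T\in\{1,2,\dots,\infty\}$ be the halting time of $\mathcal C$. The height of a call TEST($i$) is the initial height $h$ of $X_i$. Its nested calls have heights $0,1,\dots,h-1$ in line 2, and the same heights in reverse order in line 3. By induction, a call with $h<T$ returns with all stacks restored. Apart from its return address and control state, the only older symbols it pops are those $h$ ones. If $T$ is finite, a call with $h\ge T$ halts the machine in its $T$th iteration. For $T=\infty$, this proves the second claim, starting from the main program with # on all other stacks.

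Let $T<\infty$, and suppose some configuration runs forever. Every call begun during the run has height below $T$ and restores the stacks. Consider the run outside these calls. It cannot enter the main loop or stay forever in line 2, since the heights of its calls would increase without bound. It cannot stay forever in line 3, where those finite heights decrease. It must therefore return infinitely often to line 2 or 3, using addresses from the initial return stack.

Let the $j$th such return be from TEST($i$), and let $h_j$ be the height of $X_i$ at that moment. Before its own return, the caller pushes at least one further 1, and moves all leading 1's of $X_i$ to $X_{\bar i}$. Hence $h_{j+1}\ge h_j+1$. If $h_j\ge1$, it also begins a call of height at least $h_j-1$, so $h_j\le T$. This is a contradiction.

Thus every configuration halts. The sets of configurations surviving $k$ steps are compact and nested, so one of them is empty. ∎

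### 2) A piecewise affine map

**Lemma 3.** *From $\mathcal C$ one can compute integers $\ell$ and $B\ge5$, a rational point $u^0\in[0,1]^\ell$, and a map $F:\mathbb R^\ell\to[0,1]^\ell$, built from coordinates and constants by rational linear combinations, maxima and minima, such that:*

*(a) If $\mathcal C$ halts, the last coordinate of some iterate $F^{k_0}$ is identically zero.*

*(b) Otherwise, every finite sequence $u^0,u^1,\dots$ satisfying*

$$\|u^{k+1}-F(u^k)\|_\infty\le(2B)^{-k}/(8B^2)\tag{6}$$

*has $u^k_\ell\ge3/4$ for all its terms.*

*Proof.* Let the machine of Lemma 2 have $\ell-1$ stacks and alphabet $\{1,\dots,p\}$, and put $B=2p+1$. Define

$$\iota_a(\theta)=(2a-1+\theta)/B,\qquad\iota_{a_1\cdots a_j}=\iota_{a_1}\circ\dots\circ\iota_{a_j}.$$

The intervals $\iota_a([0,1])$ lie in $I\triangleq[1/B,1-1/B]$ and are at least $1/B$ apart. For each non-halting tuple $\mathbf a$ of top symbols, let $Z_i(\mathbf a)$ be the replacement words, and put

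$$\mathcal B_{\mathbf a}=\prod_i\iota_{a_i}([0,1]),\qquad\mathcal B'_{\mathbf a}=\prod_i\iota_{a_i}(I).$$

Let $[\,\cdot\,]$ denote truncation to $[0,1]$. Let dist be the maximum-norm distance in the first $\ell-1$ coordinates. Define

$$\begin{aligned}F_i(u)&=\Big[\max_{\mathbf a}\big\{[\iota_{Z_i(\mathbf a)}(\iota_{a_i}^{-1}(u_i))]-B\operatorname{dist}(u,\mathcal B_{\mathbf a})\big\}\Big],\quad i<\ell,\\ F_\ell(u)&=\Big[\min\big\{u_\ell,\ 1-B^2\min_{\mathbf a}\operatorname{dist}(u,\mathcal B'_{\mathbf a})\big\}\Big].\end{aligned}$$

On $\mathcal B_{\mathbf a}$ we have $F_i(u)=\iota_{Z_i(\mathbf a)}(\iota_{a_i}^{-1}(u_i))$ for $i<\ell$. Outside all $\mathcal B_{\mathbf a}$ we have $F_\ell=0$, and a last coordinate equal to zero stays zero.

(a) Decode a real number as an infinite word by $\omega(\theta)=a\,\omega(\iota_a^{-1}(\theta))$ if $\theta\in\iota_a([0,1])$, and by a fixed infinite word if there is no such $a$. On the boxes $\mathcal B_{\mathbf a}$, decoding turns $F$ into one non-halting step of the machine. By Lemma 2, one of $u,\dots,F^{k_0-1}(u)$ lies outside all boxes, which proves (a).

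(b) Let $Z_i^k$ be the contents of stack $i$ after $k$ steps from the specified configuration. It is nonempty and has length at most $k+1$. Put $u_i^0=\iota_{Z_i^0}(1/2)$ for $i<\ell$ and $u_\ell^0=1$, and write $u_i^k=\iota_{Z_i^k}(\theta_i^k)$.

If all $\theta_i^k\in[1/4,3/4]\subseteq I$, then $u^k$ lies in the box $\mathcal B'_{\mathbf a}$ of the current top symbols. Hence $F_i(u^k)=\iota_{Z_i^{k+1}}(\theta_i^k)$ and $F_\ell(u^k)=[u_\ell^k]$. By (6),

$$|\theta_i^{k+1}-\theta_i^k|\le B^{k+2}(2B)^{-k}/(8B^2)=2^{-k}/8.$$

These bounds sum to $1/4$, so by induction all $\theta_i^k$ remain in $[1/4,3/4]$. The errors in the last coordinate also sum to less than $1/4$. ∎

### 3) The targets

Let $G\triangleq2(2B)^3\ge2000$ and $R\triangleq200G$. The registers are $y$ (the first register), $e$, and $x_{j,i}$ for $j\in\mathbb Z_3$ and $0\le i\le\ell$. Information is stored in the *lags*

$$w\triangleq y-e,\qquad d_{j,i}\triangleq y-x_{j,i},$$

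which do not change while all registers rise together. The vector $d_j$ is *bank* $j$. Its *scale* is $\sigma_j\triangleq d_{j,0}$. For $\sigma_j>0$, its *content* is $u=(d_{j,i}/\sigma_j-1)_{i\ge1}$.

Put $\hat F_0(d_j)=\sigma_j$ and $\hat F_i(d_j)=\sigma_j(1+F_i(u))$ for $i\ge1$. Multiplying $\sigma_j$ through makes $\hat F$ a piecewise linear expression, which we use for all $d_j$. Define

$$\begin{aligned}\Gamma_j&=\min\{y-2G\sigma_j,\ 8G\sigma_j-y,\ 4G(\sigma_j-16\sigma_{j-1})\},\\ \chi_j&=\min_{i,\ j'\ne j}\{y-25\sigma_j,\ 35\sigma_j-y,\ d_{j,i},\ 5\sigma_j-2d_{j,i},\ 3\sigma_j-G|d_{j',i}|\},\\ d^*_{j+1,i}&=\big(\min\{G\hat F_i(d_j),\Gamma_j\}\big)^+,\\ w^*&=\Big(\min\big\{Rw-2y,\ \max_j\min\{\chi_j,\ 4d_{j,\ell}-6\sigma_j\}\big\}\Big)^+.\end{aligned}$$

The targets of $y$, $e$ and $x_{j,i}$ are, respectively,

$$(Rw)^+,\qquad y-w^*,\qquad y-d^*_{j,i}.\tag{7}$$

If $\Gamma_j$ or $\chi_j$ is positive, then $\sigma_j>0$ and that quantity is below $y$. So the last two targets lie in $[0,y]$. The network of Theorem 3 is obtained from (7) by Theorem 1(c).

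Call bank $j$ *ready* if $\chi_j>0$. Informally, $y$ is a clock, and $\Gamma_j$ opens a window in which bank $j+1$ is written. The clock keeps rising only if $w$ is repeatedly raised. This requires a ready bank with $u_\ell>1/2$, since $4d_{j,\ell}-6\sigma_j=4\sigma_j(u_\ell-1/2)$.

An $\eta$-run is *alive* when $Rw>y+\eta$. If it is alive on $[s,t)$, then $|y(t)-y(s)-(t-s)|\le\eta$. Moreover, each lag $d$ (including $w$) and its starred counterpart satisfy

$$d(s)-O(\eta)\le d(t)\le\max\big\{d(s),\ \max_{[s,t)}d^*\big\}+O(\eta),\tag{8}$$

$$d(t)\ge\min\big\{d(s)+4(t-s),\ \min_{[s,t)}d^*\big\}-O(\eta).\tag{9}$$

The lower bound in (8) follows from (R1). The upper bound follows from (R2), applied after the last time at which $d\le\max d^*+\eta$, or from $s$ if there is none. For (9), either $d$ reaches $\min d^*-\eta$ and the lower bound in (8) applies, or (R3) applies throughout, with $S+1\ge4$.

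**Lemma 4 (One Step).** *There is $C_1$ with the following property. Suppose bank $j$ is ready at time $s$, with scale $\sigma\ge C_1\eta$ and content $u$. Shift time so that $s=y(s)$. For every $t\in[s,30G\sigma]$ such that the run is alive on $[s,t)$:*

*(i) $d_j(t)=d_j(s)+O(\eta)$, and $|d_{j-1,i}(t)|\le3\sigma/G+O(\eta)$ for all $i$.*

*(ii) If $t\ge6G\sigma$, then $d_{j+1}(t)=G\hat F(d_j(s))+O(\eta)$.*

*(iii) $\chi_{j-1}(t)\le0$. Also, $\chi_{j+1}(t)\le0$ if $t\le6G\sigma$, and $\chi_{j+1}(t)\ge G\sigma/2-O(\eta)$ if $t\ge26G\sigma$.*

*In particular, if the run stays alive, bank $j+1$ is ready at time $30G\sigma$, with scale $G\sigma+O(\eta)$ and content $F(u)+O(\eta/\sigma)$.*

*Proof.* We show by induction on $t$ that $\Gamma_{j-1}\le0$ and $\Gamma_{j+1}\le0$. If this holds before $t$, then $d_j^*=d_{j-1}^*=0$ before $t$, so readiness and (8) give (i) at $t$. Then

$$\Gamma_{j-1}\le8G\sigma_{j-1}-y\le24\sigma-25\sigma+O(\eta)<0.$$

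If $\Gamma_{j+1}>0$, then $y>2G\sigma_{j+1}>32G\sigma_j$, contradicting $t\le30G\sigma$. This proves (i).

We have $G\hat F_i(d_j(s))\in[G\sigma,2G\sigma]$. By (i), $d^*_{j+1,i}\le G\hat F_i(d_j(s))+O(\eta)$ throughout. On $[4G\sigma,6G\sigma]$ we have $\Gamma_j\ge2G\sigma-O(\eta)$, so there $d^*_{j+1,i}=G\hat F_i(d_j(s))+O(\eta)$. Since $|d_{j+1,i}(s)|<3\sigma/G$, (8) and (9) give (ii).

For (iii), first $\chi_{j-1}\le35\sigma_{j-1}-y<0$. Next, $\chi_{j+1}>0$ requires $y>25\sigma_{j+1}>25G\sigma_j/3$, which fails for $t\le6G\sigma$. For $t\ge26G\sigma$, substitute (i) and (ii) into $\chi_{j+1}$. Up to $O(\eta)$, its first four terms are at least $G\sigma$. Its last term is at least $G\sigma/2$, because $0<d_{j,i}(s)<5\sigma/2$. ∎

### 4) The halting case

Suppose $\mathcal C$ halts. We claim that, for a large constant $C_2$, the following holds in any $\eta$-run:

$$y(t_0)=y_0\ge C_2\eta\ \Longrightarrow\ y\text{ falls below }C_2\eta\text{ within }O(y_0)\text{ slots},\tag{10}$$

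unless the run ends first. None of the implicit constants below depends on $C_2$.

*The run ceases to be alive.* If $y(s)/\eta$ is large, the run cannot be alive with $w^*=0$ throughout $[s,s+2Ry(s)]$. Indeed, $w(s)\le y(s)$, so (8) would keep $w\le y(s)+O(\eta)$, while $y$ would reach $(2R+1)y(s)-\eta$.

Hence, if the run stays alive, $w^*>0$ at some time within $2Ry_0$ slots. Some bank is then ready, with scale between $y_0/36$ and $O(y_0)$. Repeated use of Lemma 4 gives successive ready banks. Their scales grow by factors in $[G/2,2G]$, and their contents satisfy $\tilde u^{k+1}=F(\tilde u^k)+O(\eta/y_0)$.

Since $F$ is Lipschitz, $\tilde u^k=F^{k_0}(\tilde u^{k-k_0})+O(\eta/y_0)$ for $k\ge k_0$. By Lemma 3(a), both $\tilde u_\ell^k$ and $F_\ell(\tilde u^k)$ are then below $1/4$. So Lemma 4(i)–(iii) gives $w^*=0$ from step $k_0$ on. By the preceding observation, the run ceases to be alive at some time $T=t_0+O(y_0)$.

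*The clock then falls.* Let $\Delta\triangleq y-Rw=Re-(R-1)y$, so that $\Delta(T)\ge-\eta$. We show by induction that, as long as $y\ge C_2\eta$,

$$\Delta(t)\ge\min\{t-T,\ C_2\eta\}-C_3\eta,\tag{11}$$

where $C_3$ depends only on $R$ and $S$. We take $C_2\ge C_3+2$.

If (11) holds on $[T,t)$, then $\Delta\ge-y$ there. Thus $w^*=0$, and the target of $e$ is $y$. On any subinterval $[s,t)$ where $w>\eta$, (R1) and (R2) give

$$\Delta(t)\ge\Delta(s)+t-s-2R\eta.$$

Take the longest such subinterval. Either $s=T$, or $w(s-1)\le\eta$ and hence $\Delta(s)\ge C_2\eta-O(\eta)$. Both cases give (11).

From time $T+C_2\eta$ on, therefore, $y-(Rw)^+=\min\{y,\Delta\}>\eta$. By (R3), $y$ falls at speed $S$ until it is below $C_2\eta$. This proves (10).

Once $y$ has been below $C_2\eta$, each later excursion above this level starts at height $O(\eta)$. By (10), it lasts $O(\eta)$ slots, so $y=O(\eta)$ from then on. The other targets are at most $y$. By (R3), all registers are $O(\eta)$ after a further $O(|\mathbf x(t_0)|+\eta)$ slots. Lemma 1(a) now gives stability.

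### 5) The non-halting case

Suppose $\mathcal C$ does not halt. We verify the hypothesis of Lemma 1(b) for the starting point

$$y=t_0,\qquad w=t_0/30,\qquad d_1=d_2=0,$$

in which bank 0 has scale $t_0/30$ and content $u^0$. All registers are positive, and bank 0 is ready. Implicit constants may now also depend on the constant $C$ of Lemma 1(b).

We construct times $s_0=t_0<s_1<\cdots$ such that, at time $s_k$, bank $k\bmod3$ is ready and its scale $\sigma$ satisfies

$$\sigma\ge(G/2)^kt_0/30,\qquad s_k\le40\sigma,\qquad w\ge\sigma/3.$$

We also require the contents $u^0,\dots,u^k$ to satisfy (6). All this holds for $k=0$.

Given $s_k$, the next step of Lemma 4 ends at a time $s_{k+1}\le31G\sigma$. We may therefore take $\eta=C(31G\sigma)^{2/3}$. Since $G/2=(2B)^3$,

$$\eta/\sigma=O\big(t_0^{-1/3}(2B)^{-k}\big).\tag{12}$$

For large $t_0$, as long as the run has been alive since $s_k$, (8) gives

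$$Rw-2y\ge200G\sigma/3-60G\sigma-O(\eta)\ge6G\sigma.\tag{13}$$

By induction on time, the run is therefore alive throughout the step. By Lemma 4 and (12), the new content $u^{k+1}$ satisfies (6) if $t_0$ is large, uniformly in $k$. Lemma 3(b) gives $u_\ell^{k+1}\ge3/4$.

During the last $4G\sigma$ slots of the step, Lemma 4(ii), (iii) and (13) give $w^*\ge G\sigma/2-O(\eta)$. By (9), $w(s_{k+1})\ge G\sigma/2-O(\eta)$. The new scale is $G\sigma+O(\eta)$, so all requirements hold at $s_{k+1}$.

By (13), the target of $y$ is at least $2y$ at all times. Lemma 1(b) gives divergence, and Theorem 3 follows. ∎

### 6) Proof of Corollary 1

Suppose such a function exists, and let $b\ge1$ be a rational upper bound on its value for the network of $\mathcal C$. Let $m_t$ be the minimum, over the finitely many states with $|\mathbf v|\le2b$, of the expected total count $t$ slots after starting from $\mathbf v$. For binomial arrivals, $m_t$ is a computable rational number.

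If $\mathcal C$ halts, then $\overline V\le b$. By Markov's inequality, the long-run expected fraction of slots with $|\mathbf V|\le2b$ is at least $1/2$. Hence $m_t/2\le\overline V\le b$ for every $t$. If $\mathcal C$ does not halt, then $m_t\to\infty$ by Lemma 1(b). Running $\mathcal C$ while searching for a $t$ with $m_t>2b$ would thus decide halting, which is impossible. ∎

## Appendix D: Proof of Theorem 4

The queues $(n,1)$ and $(a,2)$ stay empty, and link $(n,a)$ is idle. The caching weights at $n$ are $V_a^1/z$ for object 1 and $V_n^2$ for object 2.

First consider queue $(a,1)$, and put $p=Wg'(2)$. From the second slot on, $\alpha=2$ if $Y>V$ and $\alpha=0$ otherwise, and $V(t+1)=(V(t)-1)^++\alpha$. While $Y<p$, we have $\gamma=2$. So $Y$ does not decrease, and it increases by 2 whenever $\alpha=0$. If $Y<p$ held forever, then eventually $\alpha=2$ in every slot. Then $V$ would grow past $Y$, a contradiction.

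Hence $Y$ reaches $p$, and $Y\ge p-2$ afterward. From then on, $V$ increases whenever $V<p-2$, and it never drops by more than 1. So $V_a^1\ge p-3$ from some time $t_1$ on.

Now let $V,Y,\alpha,\gamma,s$ refer to queue $(n,2)$. Put $h=Wg'(\beta)$, and take $W$ so large that $(p-3)/z\ge h+6r$. For $t\ge t_1$, we have three facts.

- If $s=1$, then $V\ge h+6r$, by the caching rule.
- If $Y>h$, then $\gamma\le\beta$, by concavity.
- $V\le Y+2r$. Indeed, $V-Y$ starts at 0, does not increase when it is nonnegative, and increases by at most $2r$ in a slot.

Define $\Psi\triangleq(Y-h-r)^++(V-h-5r)^+$. We claim that

$$\Psi(t+1)\le\Psi(t)+\beta-rs(t),\qquad t\ge t_1.\tag{14}$$

If $V\le h+4r$, then $s=0$ and the second term stays zero. The first term stays zero if $Y\le h$, and grows by at most $\beta$ otherwise. If $V>h+4r$, then $Y>h+2r$, so the first term changes by $\gamma-\alpha\le\beta-\alpha$. By the first fact, the second term changes by at most $\alpha-rs$. This proves (14).

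By (1), $\alpha(t)\le V(t+1)-V(t)+1+rs(t)$. Summing, and using (14) and $V-\Psi\le h+5r$, we obtain

$$\sum_{\tau=t_1}^{t-1}\alpha(\tau)\le(\beta+1)(t-t_1)+\Psi(t_1)+h+5r.$$

So the long-run admitted rate of object 2 is at most $\beta+1$. That of object 1 is at most 2, and the utility bound follows. ∎
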